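\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ran}{\operatorname{Ran}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dG}{\mathrm{d}\Gamma}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\no}[1]{\mathopen{:}#1\mathclose{:}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PET}{\mathrm{PET}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\I}{\imath}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\title{Many-body projection based embedding theory for weakly interacting insulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
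\maketitle

\begin{abstract}
Projection based embedding theory (PET) freezes a set of ``bath'' orbitals of a
mean-field reference and solves for the remaining electrons. We analyze PET on
a finite set of orbitals when these electrons are described by a full many-body
wavefunction. The reference is assumed to be gapped, and the two-body
interaction to be weak and of short range. We first prove that, for every
choice of occupied bath orbitals, the embedded problem has a unique gapped
ground state and a convergent perturbation series. The admissible interaction
strength is an absolute constant times the reference gap, and no decay is
required of either the bath projector or the one-body matrix. In particular,
gapped free fermions are stable under such interactions even when the hopping
matrix is dense. We then assume that the Hamiltonian decays exponentially on a
lattice, and add a reaction center of arbitrary strength, which may close the
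gap. At fixed chemical potential, the PET reaction energy converges
exponentially in the distance from the center to the support of the bath,
uniformly in the system size. Unscreened Coulomb interactions are not covered.
\end{abstract}

\section{Introduction}

A local chemical change, such as the substitution of an atom, is expected to
involve only a few of the electrons of a large system. Projection based
embedding theory (PET)~\cite{Manby} turns this expectation into a method. The
occupied orbitals of a mean-field reference are divided into a ``system'' part
and a ``bath'' part. The bath orbitals are frozen, and the other electrons move
in their orthogonal complement.

Lin and Zepeda-N\'u\~nez~\cite{LZ} formulated PET as a constrained minimization
problem when both parts are treated at the mean-field level. They stressed that
the method needs no explicit boundary condition and applies to dense matrices.
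They took the gap of the embedded problem as an assumption, and they left open
both the convergence of PET and its analysis when the system part is treated by
a wavefunction theory. The latter is the main use of PET in quantum chemistry,
and it is our subject.

In this setting the ansatz reads
\begin{equation}\label{eqn:ansatz}
  \Psi=\Psi_s\wedge\Phi_b,
\end{equation}
where $\Phi_b$ is the Slater determinant of the bath orbitals and $\Psi_s$ is
arbitrary. Two questions arise.

The first is whether the embedded problem remains gapped as the system grows.
The norm of the interaction is proportional to the volume, so elementary
perturbation theory does not answer this. The many-body stability theorems rely
on spatial decay, which the constraint~\eqref{eqn:ansatz} can destroy. The bath
projector is in general a dense matrix, and so is the embedded one-body
Hamiltonian, even if the original problem is local.

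The second question is whether PET is accurate. The ansatz omits the
correlation energy of the whole bath. One can therefore only ask that this
error cancels in energy differences.

\medskip
\noindent\textbf{Related works:}

Stability of the gap for weakly interacting fermions was proved by
Hastings~\cite{Hastings}, De Roeck and Salmhofer~\cite{DS}, and
Koma~\cite{Koma}. These results assume at least summable spatial decay of the
hopping or of the free propagator. Individual Feynman diagrams can be bounded
by operator norms alone~\cite{MS}, but their number grows factorially. For
classical spin systems, summability has been replaced by a spectral
condition~\cite{BB}. We are not aware of such a result for fermionic ground
states.

The insensitivity of an insulator to distant perturbations is known as
nearsightedness~\cite{PK}. For interacting systems it has been proved along
gapped paths~\cite{DSch}. Without a gap for the perturbed system, it is known
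for weakly coupled spins~\cite{Yarotsky,HTW} and for invertible
frustration-free states~\cite{BDDF}. These are the results closest to our
convergence theorem. Among embedding methods, density matrix embedding theory
(DMET)~\cite{KC} has been analyzed near the non-interacting limit of a fixed
system~\cite{CFKLL}. For PET, it was recently argued that a correlated system
part does not give exact energies even with the exact density
functional~\cite{Monino}.

\medskip
\noindent\textbf{Contribution:}

We answer both questions for a gapped reference and a weak, short-range
two-body interaction.

Theorem~\ref{thm:gap} shows that the embedded problem is gapped for
\emph{every} bath inside the occupied space, and that its perturbation series
converges geometrically. The constants are absolute, and the one-body matrix
may be dense. The proof uses no cluster expansion. We insert the interaction
one factor at a time, and show that the interacting expectation remains an
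average, with positive weights, of complex Gaussian expectations controlled in
operator norm. The induction is inspired by the zero-preserving differential
operators of~\cite{LS,MSS}. Positive representations by complex Gaussians
appear in~\cite{CD}, and mixtures of Gaussian states at high temperature
in~\cite{RCTJ}.

Theorem~\ref{thm:conv} assumes in addition that the Hamiltonian decays
exponentially. It shows that reaction energies at fixed chemical potential
converge exponentially as the bath recedes from the reaction center. The center
may be strongly correlated and need not be gapped, and no Wannier functions are
required. The proof combines the standard fermionic tree expansion in a shell
around the center with an exchange of two copies of the system.

\medskip
\noindent\textbf{Organization:}

Section~\ref{sec:pet} formulates the method and states the results.
Section~\ref{sec:gap} treats the gap and the perturbation series, and
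Section~\ref{sec:conv} treats convergence. Section~\ref{sec:conclusion}
discusses what remains open.

\section{PET for many-body problems}\label{sec:pet}

Let $\Lambda$ be a finite set of orthonormal spin orbitals, with fermionic
operators $c_x,c_x^*$ acting on the Fock space $\mc F$. We write
$c^*(u)=\sum_xu_xc_x^*$, $c(u)$ for its adjoint, and
$\dG(A)=\sum_{x,y}A_{xy}c_x^*c_y$. The operator and trace norms are
$\norm{\cdot}$ and $\norm{\cdot}_\tr$. All projectors are orthogonal.

The reference is a Hermitian matrix $h$ on $\CC^\Lambda$. We put the chemical
potential at zero and assume
\begin{equation}\label{eqn:refgap}
  \operatorname{spec}(h)\cap(-\Delta,\Delta)=\emptyset,\qquad \Delta>0.
\end{equation}
Let $P_0$ be the projector on the negative spectral subspace of $h$, and
$N_e=\Tr P_0$. The many-body Hamiltonian is
\begin{equation}\label{eqn:H}
  H=\dG(h)+V,\qquad
  V=\dG(v)+\sum_{e=(x_1,\ldots,x_4)}v_e\,c_{x_1}^*c_{x_2}^*c_{x_3}c_{x_4}.
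\end{equation}
The matrix $v$ can be used to subtract a mean-field potential contained in $h$.
We measure the coefficients of $V$ by
\[
  \norm{V}_*=\norm{v}+\Big(\max_{x}\sum_{e\ni x}\abs{v_e}^{1/2}\Big)^2,
  \qquad
  \norm{V}_1=\sum_{x,y}\abs{v_{xy}}+\sum_e\abs{v_e}.
\]
For a short-range interaction, $\norm V_*$ does not grow with the volume. For
example, $\norm V_*=\abs U$ for the Hubbard interaction with coupling $U$.

Given a bath projector $P_b$, the wavefunctions~\eqref{eqn:ansatz} form the
subspace
\[
  \mc F_b=\{\Psi\in\mc F:\ c^*(u)\Psi=0\text{ for all }u\in\Ran P_b\}.
\]
Let $H_b$ be the compression of $H$ to $\mc F_b$. The PET energy is its lowest
eigenvalue. If all $v_e$ vanish and the electron number is fixed, this is the
linear PET of~\cite{LZ}.

\begin{thm}[Gap for every bath]\label{thm:gap}
There are absolute constants $c_0,C>0$ with the following property. Let $h$
satisfy~\eqref{eqn:refgap}, let $V$ be self-adjoint with
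$\norm V_*\le c_0\Delta$, and let $P_b\le P_0$ be any projector.
\begin{enumerate}
\item[(i)] The lowest eigenvalue of $H_b$ is simple, and its eigenvector has
$N_e$ electrons. All other eigenvalues lie at least $\Delta/2$ higher.
\item[(ii)] The lowest eigenvalue is the sum $\sum_{n\ge0}E_n(V)$ of its
Rayleigh-Schr\"odinger series in $V$. If $V'$ satisfies the same assumptions as
$V$, then
\begin{equation}\label{eqn:MP}
  \abs{E_n(V)-E_n(V')}\le C\,2^{-n}\norm{V-V'}_1 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}
The case $P_b=0$ is a stability theorem for $H$ itself, with no assumption on
$h$ other than~\eqref{eqn:refgap}. In particular, the bandwidth does not enter.
By~\eqref{eqn:MP}, the series for the effect of a local change in $V$ converges
uniformly in the size of the system and in the bath.
\end{rem}

For the second result, let $\Lambda\subset\ZZ^D\times\{1,\ldots,m\}$, and let
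$d(x,y)$ be the distance between the lattice sites of $x$ and $y$. We assume
\begin{equation}\label{eqn:decay}
\begin{gathered}
  \abs{h_{xy}}\le C_0\Delta e^{-\kappa d(x,y)},\\
  \abs{v_{xy}}\le\lambda\Delta e^{-\kappa d(x,y)},\qquad
  \abs{v_e}\le\lambda\Delta e^{-\kappa\diam e},
\end{gathered}
\end{equation}
with $\kappa>0$. An \emph{even operator on} $X\subset\Lambda$ is a linear
combination of monomials of even degree in $c_x,c_x^*$, $x\in X$. A reaction at
the center $X$ is described by a self-adjoint even operator $W$ on $X$. Let
$E(W)$ and $E^{\PET}(W)$ be the lowest eigenvalues of $H+W$ and of its
compression to $\mc F_b$. Both are minima over all electron numbers. As
in~\cite{LZ}, the same bath is used before and after the reaction. We write
$X_R=\{x:d(x,X)\le R\}$, and $1_{X_R}$ for the corresponding coordinate
projector.

\begin{thm}[Convergence of reaction energies]\label{thm:conv}
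There are $\lambda_0,c,C>0$, depending only on $D,m,C_0,\kappa$, with the
following property. Let $H$ be self-adjoint and satisfy~\eqref{eqn:refgap}
and~\eqref{eqn:decay} with $\lambda\le\lambda_0$. Then for every $X$, every
self-adjoint even $W$ on $X$, every projector $P_b$ and every $R\ge0$,
\begin{equation}\label{eqn:conv}
\begin{split}
  &\big|\,[E^{\PET}(W)-E^{\PET}(0)]-[E(W)-E(0)]\,\big|\\
  &\qquad\le C\Delta\abs Xe^{-cR}+C(\Delta+\norm W)\,\norm{1_{X_R}P_b}_\tr .
\end{split}
\end{equation}
\end{thm}

\begin{rem}[Choice of the bath]
The last term vanishes if
\[
  \Ran P_b=\{u\in\Ran P_0:\ u=0\text{ on }X_R\}.
\]
This is the frozen space of DMET and of related active space
methods~\cite{KC,FB}. It leaves at most $\abs{X_R}$ occupied orbitals in the
system part. Hence, for fixed $X$, an error $\epsilon\Delta$ is reached with
$O(\log^D(1/\epsilon))$ such orbitals, uniformly in $W$ and $\Lambda$. This
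bath is available also for Chern insulators, and Theorem~\ref{thm:gap} applies
to it whether or not its projector decays. If instead the bath has an
orthonormal basis $\{u\}$ of localized orbitals, one may use
$\norm{1_{X_R}P_b}_\tr\le\sum_u\norm{1_{X_R}u}$.
\end{rem}

\section{Spectral gap of the embedded problem}\label{sec:gap}

From now on $\Delta=1$. In this section $C$ denotes an absolute constant, and
$V$ need not be self-adjoint until Section~\ref{sec:gapproof}. Our main task is
to show that a partition function has no complex zeros.

\subsection{Gaussian representation}\label{sec:gauss}

Since $P_b\le P_0$, the compression of $h$ to $\Ran(1-P_b)$ has an orthonormal
eigenbasis $\{u_i\}$ in which each vector is occupied or unoccupied. Its
eigenvalues have moduli $k_i\ge1$. Set $a_i=c(u_i)$ for unoccupied $u_i$ and
$a_i=c^*(u_i)$ for occupied $u_i$. Then $\mc F_b$ is the Fock space of the
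$a_i$, with the reference determinant as its vacuum.

Normal order $V$ with respect to this determinant. This produces a constant and
adds a Hartree-Fock matrix to $v$. By the Schur test, the resulting matrix
$\tilde v$ satisfies $\norm{\tilde v}\le C\norm V_*$. Compression of a normal
ordered polynomial to $\mc F_b$ deletes all terms containing a bath operator.
Dropping the constant $\Tr(hP_0)$, we obtain
\begin{equation}\label{eqn:Hb}
\begin{gathered}
  H_b=\sum_ik_ia_i^*a_i+\no{V(\phi)},\\
  V(\phi)=v_0+\sum_{x,y}\tilde v_{xy}\phi_{x+}\phi_{y-}
  +\sum_ev_e\phi_{x_1+}\phi_{x_2+}\phi_{x_3-}\phi_{x_4-}.
\end{gathered}
\end{equation}
Here $\phi_{x-}=\sum_iu_i(x)c(u_i)$ and $\phi_{x+}=\phi_{x-}^*$. With
$p=(x,\pm)$ we have
\begin{equation}\label{eqn:U}
  \phi_p=\sum_i(U_{pi}a_i+U'_{pi}a_i^*),\qquad\norm U,\norm{U'}\le1 .
\end{equation}
We shall use nothing else about $h$ or the bath.

Fix integers $\beta,K\ge1$ and $\zeta\in\CC$ with $\abs\zeta\le e^{1/2}$. Let
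$\tau=2^{-K}$, $\TT=\{0,\tau,\ldots,\beta-\tau\}$, and
$\mc N=\sum_ia_i^*a_i$. For $t\in\TT$, let $D_t=\exp(-\tau\sum_ik_ia_i^*a_i)$,
multiplied by $\zeta^{\mc N}$ if $t+\tau$ is an integer.

Introduce Grassmann variables $\psi_i(t),\bar\psi_i(t)$, and define $\phi_p(t)$
from them as in~\eqref{eqn:U}. If $F_t$ depends only on the variables at time
$t$, let $\no{F_t}$ be the normal ordered operator obtained from
$\psi_i\mapsto a_i$ and $\bar\psi_i\mapsto a_i^*$. Define a linear functional
by
\begin{equation}\label{eqn:free}
  \Big\langle\prod_tF_t\Big\rangle
  =\frac{\Tr\prod_t(D_t\,\no{F_t})}{\Tr\prod_tD_t},
\end{equation}
with later times on the left. The denominator is
$\prod_i(1+\zeta^\beta e^{-\beta k_i})\ne0$. By Wick's theorem $\av\cdot$ is
Gaussian, and its nonzero covariances are given by
\begin{equation}\label{eqn:cov}
  C_i(t,t')=\av{\psi_i(t)\bar\psi_i(t')}
  =\pm\frac{\zeta^ne^{-uk_i}}{1+\zeta^\beta e^{-\beta k_i}}.
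\end{equation}
Here $u\in(0,\beta]$ equals $t-t'$ modulo $\beta$, $n$ is the number of
integers in $(t',t'+u]$, and the sign is positive exactly when $t>t'$.

Put $\mc V=\tau\sum_tV(\phi(t))$. Since
$\no{e^{-\tau V}}=1-\tau\,\no V+O(\tau^2)$, the Lie product formula gives
\begin{equation}\label{eqn:Z}
  Z_\beta(\zeta):=\Tr\big[(\zeta^{\mc N}e^{-H_b})^\beta\big]
  =\prod_i(1+\zeta^\beta e^{-\beta k_i})\,\lim_{\tau\to0}\av{e^{-\mc V}},
\end{equation}
locally uniformly in $\zeta$ and in the coefficients of $V$.

\subsection{Estimates on the covariance}

Give each point of $\TT$ the weight $\tau$, and let $(\cdot,\cdot)$ be the
corresponding bilinear pairing. We use the orthonormal Haar basis of
$L^2(\TT)$. Level $0$ consists of the indicators of the unit intervals. Level
$j$, for $1\le j\le K$, consists of the Haar functions on dyadic intervals of
length $2^{1-j}$. Let $\Pi_j$ project on level $j$, and set
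\[
  S=\sum_{j=0}^K2^{2j/5}\Pi_j .
\]
This weight lets us pass to the limit $\tau\to0$. The next lemma needs its
exponent to be below $1/2$, and Lemma~\ref{lem:split} needs it to be above
$1/3$.

For $\xi=(p,t)$, let $\mc C(\xi,\xi')=\av{\phi(\xi)\phi(\xi')}$. We regard
$\mc C$ as an antisymmetric integral operator, and let $S$ act on the time
variable.

\begin{lem}\label{lem:cov}
There is an absolute constant $C_1$ such that, for all $\xi,\xi'$,
\[
  \abs{\mc C(\xi,\xi')}\le C_1,\qquad
  \norm{S\mc C(\cdot,\xi')}_{L^2}\le C_1,\qquad
  \norm{S\mc CS}\le C_1 .
\]
\end{lem}

\begin{proof}
The operator $\mc C$ is $U(\bigoplus_iC_i)U'^{T}$ minus its transpose.
By~\eqref{eqn:U}, it suffices to prove the three bounds for each scalar kernel
$C_i$ and its transpose.

Let $t\in[n_1,n_1+1)$ and $t'\in[n_2,n_2+1)$ with integers $n_1,n_2$, and let
$\ell\in\{0,\ldots,\beta-1\}$ equal $n_1-n_2$ modulo $\beta$. On this block,
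$C_i(t,t')=f(t-t')$, where $f$ consists of at most two pieces, each a constant
multiple of a monotone function. Since $k_i\ge1$ and $\abs\zeta\le e^{1/2}$,
the supremum and the total variation of $f$ are at most $Ce^{-\ell/2}$. This
gives the first bound.

For $j\ge1$, the kernel of $\Pi_jC_i$ on the block is bounded by the variation
of $f$ within distance $2^{1-j}$ of $t-t'$. It is therefore at most
$Ce^{-\ell/2}$, and its $L^1$ norm in either variable is at most
$C2^{-j}e^{-\ell/2}$. These bounds also hold for $j=0$. Summing over blocks and
using the Schur test, we find
\[
  \norm{\Pi_jC_i(\cdot,t')}_{L^2}^2\le C2^{-j},\qquad
  \norm{\Pi_jC_i}\le C2^{-j}.
\]
The same argument applies to $C_i^T$, so
$\norm{\Pi_jC_i\Pi_l}\le C2^{-\max(j,l)}$. The remaining bounds follow because
$\sum_j2^{4j/5-j}$ and $\sum_{j,l}2^{2(j+l)/5-\max(j,l)}$ converge.
\end{proof}

A \emph{quadratic form} is $Q=\frac12(\phi,M\phi)$, with a specified complex
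antisymmetric operator $M$. Put $\norm Q_S=\norm{S^{-1}MS^{-1}}$, and call $Q$
\emph{admissible} if $\norm Q_S\le1/(2C_1)$. In that case
$\av{e^Q}^2=\det(1-\mc CM)\ne0$. The functional
$F\mapsto\av{Fe^Q}/\av{e^Q}$ is then Gaussian, with covariance
\[
  G=(1-\mc CM)^{-1}\mc C
  =\mc C+(\mc CS)\tilde M(1-S\mc CS\tilde M)^{-1}(S\mc C),
\]
where $\tilde M=S^{-1}MS^{-1}$. Lemma~\ref{lem:cov} gives
\begin{equation}\label{eqn:G}
  \norm{SGS}\le2C_1,\qquad\abs{G(\xi,\xi')}\le2C_1 .
\end{equation}
Let $\mathfrak G$ be the closed convex hull of these Gaussian functionals, over
all admissible $Q$.

\subsection{Splitting of the interaction}

\begin{lem}\label{lem:split}
There is an absolute $c_1>0$ such that, if $\norm V_*\le c_1$, then
\begin{equation}\label{eqn:split}
  -\mc V=-\beta v_0+Q_0+\frac17\sum_{\alpha=1}^{n_*}A_\alpha B_\alpha
\end{equation}
for finitely many quadratic forms with the following properties.
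\begin{enumerate}
\item[(a)] $A_\alpha^2=0$.
\item[(b)] $Q_0+\sum_\alpha(z_\alpha A_\alpha+w_\alpha B_\alpha)$ is admissible
whenever all $\abs{z_\alpha},\abs{w_\alpha}\le1$.
\item[(c)] $\abs{\omega(A_\alpha)}$, $\abs{\omega(B_\alpha)}$ and
$\abs{\omega(A_\alpha B_\alpha)}$ are at most $1$ for all
$\omega\in\mathfrak G$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Q_0$ be the quadratic part of $-\mc V$. Since $S\ge1$, we have
$\norm{Q_0}_S\le C\norm V_*$.

In the quartic term with coefficient $v_e$, decompose each of the four fields
into Haar levels. Rank the fields by level, breaking ties by their position in
the monomial. Fix the positions of the two lowest fields, and their levels
$j\le l$. Summing over the levels of each of the other two fields applies to it
one of the projectors $\sum_{n\ge l}\Pi_n$ or $\sum_{n>l}\Pi_n$. Denote these
two projectors by $\Pi$ and $\Pi'$.

Now expand the two lowest fields in Haar functions $f$ of level $j$ and $f'$ of
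level $l$. For each $f'$ there is exactly one $f$ with $ff'\ne0$. The
corresponding term of $-\mc V$ is $\frac17AB$, where
\[
  A=a\,(f,\phi_p)(f',\phi_{p'}),\qquad
  B=b\,\tau\sum_tf(t)f'(t)\,(\Pi\phi_q)(t)\,(\Pi'\phi_{q'})(t),
\]
and $ab=\pm7v_e$. We choose
\[
  \abs a=(7\abs{v_e})^{1/2}\,2^{j/2-l/5},\qquad
  \abs b=(7\abs{v_e})^{1/2}\,2^{l/5-j/2}.
\]
This gives~\eqref{eqn:split}. Property (a) holds because $A$ is a product of
two elements of degree one.

To prove (b), first fix $e$, the positions and the levels, and sum over $f'$.
In the Haar basis, the coefficient matrix of $\sum z_\alpha A_\alpha$ has one
entry for each $f'$, and at most $2^{l-j}$ entries for each $f$. Hence
\[
  \Big\lVert\sum z_\alpha A_\alpha\Big\rVert_S
  \le C\abs a\,2^{(l-j)/2}\,2^{-2(j+l)/5}\le C\abs{v_e}^{1/2}2^{-l/10}.
\]
The functions $f'$ have disjoint supports, so
$\abs{\sum w_\alpha ff'}\le2^{(j+l)/2}$ pointwise. Moreover
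$\norm{S^{-1}\Pi},\norm{S^{-1}\Pi'}\le2^{-2l/5}$. Hence
\[
  \Big\lVert\sum w_\alpha B_\alpha\Big\rVert_S
  \le C\abs b\,2^{(j+l)/2}\,2^{-4l/5}\le C\abs{v_e}^{1/2}2^{-l/10}.
\]
Both bounds are summable over $j\le l$. Thus the total contribution of $e$ has
norm at most $C\abs{v_e}^{1/2}$, and it involves only the four indices $p$
belonging to $e$. The Schur test for block matrices bounds the sum over $e$ by
$C\norm V_*^{1/2}$. This proves (b) for small $c_1$.

By convexity it suffices to prove (c) for a Gaussian $\omega$
satisfying~\eqref{eqn:G}. The first bound there gives
\[
  \abs{\omega(A)}\le C\abs a2^{-2(j+l)/5}\le C\abs{v_e}^{1/2}.
\]
Each of $\Pi,\Pi'$ is the identity, or the identity minus a local average, so
its norm on $L^\infty$ is at most $2$. The second bound in~\eqref{eqn:G} gives
\[
  \abs{\omega(B)}\le C\abs b\,\norm{ff'}_{L^1}
  \le C\abs b\,2^{(j-l)/2}\le C\abs{v_e}^{1/2}.
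\]
Finally, let $M_B$ be the operator of $B$. By Wick's rule,
$\omega(AB)-\omega(A)\omega(B)$ is, up to sign, $a$ times the matrix element of
$GM_BG$ between $(p,f)$ and $(p',f')$. Its modulus is at most
$C\abs a2^{-2(j+l)/5}\norm B_S\le C\abs{v_e}$. Since $\abs{v_e}\le c_1$, (c)
follows for small $c_1$.
\end{proof}

\subsection{Mixtures of Gaussian functionals}

The next proposition is the central step. Each factor of the interaction is
absorbed into a random change of the quadratic form, and no error accumulates.

\begin{prop}\label{prop:mix}
If $\norm V_*\le c_1$ and $\abs\zeta\le e^{1/2}$, then $\av{e^{-\mc V}}\ne0$,
and the functional $F\mapsto\av{Fe^{-\mc V}}/\av{e^{-\mc V}}$ belongs to
$\mathfrak G$.
\end{prop}

\begin{proof}
For $0\le n\le n_*$, put
\[
  J_n=\prod_{\alpha\le n}\Big(1+\frac17A_\alpha B_\alpha\Big),\quad
  \mc D_n=\Big\{Q_0+\sum_{\alpha>n}(z_\alpha A_\alpha+w_\alpha B_\alpha):
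  \abs{z_\alpha},\abs{w_\alpha}\le1\Big\}.
\]
We claim that for all $Q\in\mc D_n$,
\begin{equation}\label{eqn:claim}
  \av{J_ne^Q}\ne0,\qquad
  \omega_{n,Q}:=\frac{\av{\,\cdot\,J_ne^Q}}{\av{J_ne^Q}}\in\mathfrak G .
\end{equation}
Even elements commute, so Lemma~\ref{lem:split}(a) gives
$e^{-\mc V}=e^{-\beta v_0}J_{n_*}e^{Q_0}$. The case $n=n_*$ is therefore the
proposition. The case $n=0$ follows from Lemma~\ref{lem:split}(b).

Assume~\eqref{eqn:claim} for $n-1$. Fix $Q\in\mc D_n$, and write $A=A_n$,
$B=B_n$ and $\omega=\omega_{n-1,Q}$. By Lemma~\ref{lem:split}(c),
\[
  \frac{\av{J_ne^Q}}{\av{J_{n-1}e^Q}}=1+\frac17\omega(AB)\ne0 .
\]
For $\abs z,\abs w\le1$ we have $Q+zA+wB\in\mc D_{n-1}$. Thus, for any $F$,
\[
  g(z,w)=\omega_{n-1,Q+zA+wB}(F)
\]
is holomorphic in a neighborhood of the closed bidisc. Differentiating the
identity $\omega(Fe^{zA+wB})=g(z,w)\,\omega(e^{zA+wB})$ at the origin gives
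\[
  \omega(FAB)=g\,\omega(AB)+\omega(B)\,\partial_zg+\omega(A)\,\partial_wg
  +\partial_z\partial_wg .
\]
It follows that
\begin{equation}\label{eqn:step}
  \omega_{n,Q}(F)=\big(g+\gamma_1\partial_zg+\gamma_2\partial_wg
  +\gamma_3\partial_z\partial_wg\big)(0,0),
\end{equation}
where
\[
  (\gamma_1,\gamma_2,\gamma_3)=\frac{(\omega(B),\omega(A),1)}{7+\omega(AB)}.
\]
Each $\abs{\gamma_j}\le1/6$. Therefore
\[
  \varrho(z,w)=1+2\operatorname{Re}(\gamma_1\bar z+\gamma_2\bar w
  +\gamma_3\bar z\bar w)
\]
is a probability density on the torus $\abs z=\abs w=1$, with respect to the
uniform probability measure. It does not depend on $F$. By Cauchy's formula,
the right side of~\eqref{eqn:step} equals $\int g\varrho$. Hence
\[
  \omega_{n,Q}=\int\omega_{n-1,Q+zA+wB}\;\varrho(z,w)\ \in\ \mathfrak G ,
\]
which completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:gapproof}

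Take $c_0=c_1/8$. For (i) we adapt the transfer matrix argument of Penrose and
Lebowitz~\cite{PL}.

Let $t_0>0$ be the vacuum expectation of $e^{-H_b}$, so that
$Z_\beta(0)=t_0^\beta$. By Proposition~\ref{prop:mix}, \eqref{eqn:Z} and
Hurwitz's theorem, $Z_\beta$ has no zeros in $\abs\zeta<e^{1/2}$. Choose the
logarithms that are real at $\zeta=0$, and set
\[
  f_\beta=\log Z_{2\beta}-2\log Z_\beta .
\]
At $\zeta=0$, the matrix $\zeta^{\mc N}e^{-H_b}$ has rank one, with nonzero
eigenvalue $t_0$. For small $\zeta$ it therefore has a simple analytic
eigenvalue $t(\zeta)$, and its restriction to the complementary spectral
subspace has norm $O(\abs\zeta)$. Thus
$Z_\beta(\zeta)=t(\zeta)^\beta+O(\abs\zeta^\beta)$, and $f_\beta$ vanishes to
order at least $\beta$ at the origin.

Fix $1<r<e^{1/2}$. We have $\operatorname{Re}\log Z_\beta\le C'\beta$ on the
disc $\abs\zeta<e^{1/2}$, where $C'$ may depend on $H_b$ and $r$ but not on
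$\beta$. The Borel-Carath\'eodory inequality gives $\abs{f_\beta}\le C'\beta$
for $\abs\zeta\le r$, with a larger $C'$. The Schwarz lemma then gives
$\abs{f_\beta(1)}\le C'\beta r^{-\beta}$.

On the other hand, let $0=g_0\le g_1\le\cdots$ be the eigenvalues of $H_b$
minus the lowest one, counted with multiplicity. Then
\[
  -\operatorname{Re}f_\beta(1)
  =2\log\sum_je^{-\beta g_j}-\log\sum_je^{-2\beta g_j}
  \ge\log(1+e^{-\beta g_1}).
\]
Letting $\beta\to\infty$ yields $g_1\ge\log r$, and hence $g_1\ge1/2$. The same
bound holds for $zV$ with $0\le z\le1$. The ground state is therefore
continuous in $z$, and its electron number remains $N_e$. This proves (i).

For (ii), put $\zeta=1$ and $V_s=(1-s)V'+sV$. If $\abs z<2$ and $0\le s\le1$,
then $\norm{zV_s}_*\le8c_0=c_1$. By~\eqref{eqn:G} and Wick's rule, every
functional in $\mathfrak G$ is bounded by an absolute constant on monomials of
degree at most four in the fields $\phi_p(t)$. Normal ordering turns each
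monomial of $V-V'$ into a bounded number of such monomials, with coefficients
of modulus at most one. Proposition~\ref{prop:mix} therefore gives
\[
  \big|\partial_s\log\av{e^{-z\mc V_s}}\big|\le C\beta\norm{V-V'}_1 ,
\]
where the logarithm is continued from $z=0$. Integrate in $s$ and let
$\tau\to0$. We find that the difference of the free energies
$-\beta^{-1}\log Z_\beta(1)$ for $zV$ and $zV'$ is holomorphic in $\abs z<2$,
and bounded there by $C\norm{V-V'}_1$.

For real $z$ this difference converges, as $\beta\to\infty$, to the difference
of the lowest eigenvalues. By Vitali's theorem the limit extends
holomorphically to $\abs z<2$, with the same bound. The choice $V'=0$ shows
that the Rayleigh-Schr\"odinger series converges to the lowest eigenvalue at
$z=1$. Cauchy's estimate gives~\eqref{eqn:MP}. \hfill$\square$

\section{Convergence of PET}\label{sec:conv}

We now assume the hypotheses of Theorem~\ref{thm:conv}. In this section, $c$
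and $C$ may depend on $D,m,C_0,\kappa$. The main step is to show that the
energies of two distant perturbations add up, however strong they are.

\begin{prop}[Additivity]\label{prop:add}
If $\lambda_0$ is small enough, then for all self-adjoint even operators $W$ on
$X$ and $Y$ on $\Lambda\setminus X_R$,
\begin{equation}\label{eqn:add}
  \abs{E(W+Y)-E(W)-E(Y)+E(0)}\le C\abs Xe^{-cR}.
\end{equation}
\end{prop}

\subsection{Rotation of orbitals}

We use the following lemma to remove small tails of orbitals. Recall that
conjugation by $e^{\I\dG(A)}$ maps $c^*(u)$ to $c^*(e^{\I A}u)$.

\begin{lem}\label{lem:rot}
\begin{enumerate}
\item[(a)] Let $P,P'$ be projectors with $\norm{(1-P')P}<1$. There is a
Hermitian matrix $A$, with range in $\Ran P+P'\Ran P$, such that
$e^{\I A}\Ran P=P'\Ran P$ and
\[
  \norm A\le\pi\norm{(1-P')P},\qquad\norm A_\tr\le\pi\norm{(1-P')P}_\tr .
\]
\item[(b)] Let $H'$ be a polynomial with terms of degree two and four, whose
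coefficients are bounded by $Ce^{-c\diam}$. For any Hermitian $A$, conjugation
by $e^{\I\dG(A)}$ changes $H'$ by at most $C\norm A_\tr$ in operator norm.
\end{enumerate}
\end{lem}

\begin{proof}
Diagonalizing $PP'P$ gives an orthonormal basis of $\Ran P$ of the form
$\cos\theta_i\,f_i+\sin\theta_i\,f_i'$, with $0\le\theta_i<\pi/2$. The vectors
$f_i\in\Ran P'$ and $f_i'\in\ker P'$ are orthonormal, and $f'_i$ is needed only
if $\theta_i>0$. The nonzero numbers $\sin\theta_i$ are the nonzero singular
values of $(1-P')P$. Rotating each plane by the angle $\theta_i$ proves (a).

For (b), the commutator $O_x=[c_x,H']$ is a sum of odd monomials. Odd monomials
with disjoint supports anticommute, so
$\norm{O_xO_y^*+O_y^*O_x}\le Ce^{-cd(x,y)}$. For $O=[c(u),H']$, the Schur test
then gives $\norm O^2\le\norm{OO^*+O^*O}\le C\norm u^2$. The same holds for
$[c^*(u),H']$. Diagonalizing $A$ yields
$\norm{[\dG(A),H']}\le C\norm A_\tr$, which implies (b).
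\end{proof}

\subsection{Proof of Proposition~\ref{prop:add}}

The terms of $H$ that meet $X$ have total norm at most $C\abs X$. If they are
deleted, the left side of~\eqref{eqn:add} vanishes. We may therefore assume
that $R$ exceeds a large constant.

\medskip
\noindent\emph{Step 1: A positive one-body matrix.}
The restriction of $h$ to a shell can have edge states. We avoid them by the
doubling used in~\cite{Hastings}. Add a decoupled copy of the orbitals with
one-body matrix $-h$. This shifts all four energies by the same constant. The
unitary
\[
  J=\begin{bmatrix}1-P_0&P_0\\P_0&1-P_0\end{bmatrix}
\]
transforms $h\oplus(-h)$ into $\abs h\oplus(-\abs h)$. By the Combes-Thomas
estimate, $J$ and $\abs h$ decay exponentially. Apply $J$ to $H$, $W$ and $Y$.
Then $W$ and $Y$ act on the orbital spaces
\[
  \mc X=J(\CC^X\oplus0),\qquad\mc Y=J(\CC^{\Lambda\setminus X_R}\oplus0).
\]

Divide the doubled orbitals into an inner region $X_{R/4}$, a shell
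$\mc A=X_{R/2}\setminus X_{R/4}$, and an outer region
$\Lambda\setminus X_{R/2}$. The tail of $\mc Y$ outside the outer region, and
the tail of $\mc X$ outside the inner region, have operator norm at most
$Ce^{-cR}$ and trace norm at most $C\abs Xe^{-cR}$.

By Lemma~\ref{lem:rot}(a), rotate $\mc Y$ into the outer region. The image of
$\mc X$ still satisfies the same kind of tail bounds, so we can next rotate it
into the inner region. The second rotation fixes the image of $\mc Y$, which is
orthogonal both to the image of $\mc X$ and to the inner region. By
Lemma~\ref{lem:rot}(b), the two rotations change $H$ by at most
$C\abs Xe^{-cR}$, and we discard this change.

Finally, exchange creation and annihilation operators in the second component,
and normal order. Up to a constant, we have reduced the problem to
\[
  H=\dG(k)+V,\qquad k=\abs h\oplus\abs h^T\ge1 .
\]
The new $V$ has terms of degree two and four, with coefficients bounded by
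$C\lambda e^{-c\diam}$. The operators $W$ and $Y$ are even operators on the
inner and outer regions.

\medskip
\noindent\emph{Step 2: Integration of the shell.}
Let $k_{\mc A}\ge1$ be the restriction of $k$ to the shell. Use the time grid
of Section~\ref{sec:gauss} with $\zeta=1$. Put
\[
  H_1=\dG(k_{\mc A})+W+Y,\qquad H_2=H-\dG(k_{\mc A}),\qquad
  T=e^{-\tau H_1}\,\no{e^{-\tau H_2}} .
\]
Let $\psi$ denote the Grassmann variables in the shell, and
$\chi=(\sigma,\vartheta)$ those in the inner and outer regions. Each symbol
includes the barred variables and is extended by zero to the other regions.

The three terms of $H_1$ are even and act on disjoint sets of orbitals. Hence
the numerator in~\eqref{eqn:free}, with $D_t=e^{-\tau H_1}$, factorizes over
the three regions. This gives
\begin{equation}\label{eqn:factor}
  \Tr\,T^{\beta/\tau}=Z_{\mc A}\,
  (\Phi^{\mathrm{in}}_W\otimes\Phi^{\mathrm{out}}_Y)\big[I(\sigma,\vartheta)\big].
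\end{equation}
Here $Z_{\mc A}$ is the free partition function of the shell. The functionals
$\Phi^{\mathrm{in}}_W$ and $\Phi^{\mathrm{out}}_Y$ are the time-ordered traces
in the other two regions, and they vanish on odd monomials. The function $I$ is
the Gaussian expectation over $\psi$ of $\exp(-\tau\sum_tH_2)$. It does not
depend on $W$ or $Y$.

Let $G$ be the covariance~\eqref{eqn:cov} with $k_{\mc A}$ in place of $k_i$,
extended by zero. Completing the square gives
\[
  I=e^{-(\bar\chi,(k-kGk)\chi)}\,\av{e^{-\mc V(\psi+\chi')}},\qquad
  \chi'=(1-Gk)\chi,\quad\bar\chi'=(1-G^Tk^T)\bar\chi .
\]
For small $c$, conjugation by $e^{cd(\cdot,y)}$ changes $k_{\mc A}$ by at most
$1/2$ in norm. The real part of the conjugated matrix is then at least $1/2$.
It follows that $\abs{G(x,t;y,t')}\le Ce^{-u/2-cd(x,y)}$, with $u$ as
in~\eqref{eqn:cov}. For some $c'>0$, the operators $G$, $k$, $Gk$, $kG$ and
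$kGk$ thus have bounded absolute row and column sums with weight
$e^{c'd(x,y)}$.

We claim that $I=e^L$, where for every orbital $x$,
\begin{equation}\label{eqn:L}
  \sum_{F\ni x}2^{\deg F}e^{c'\diam F}\abs{L_F}\le C\beta .
\end{equation}
The sum is over monomials $F$ in $\chi$ that contain a variable at $x$. The
number $L_F$ is the coefficient of $F$ in $L$, and the diameter is spatial. The
quadratic exponent in $I$ satisfies~\eqref{eqn:L} by the preceding bounds.

For the other factor we use the fermionic tree formula~\cite{Les,GM}. It writes
the joint cumulant of $n$ even monomials, called vertices, as a sum over sets
of $n-1$ contractions that connect the vertices into a tree. Up to sign, each
term is the product of the covariances on the tree, the external variables, and
an average of determinants
\[
  \det\big[(w_{i(a)}\cdot w_{i(b)})\,G(a,b)\big].
\]
Here $a$ and $b$ run over the remaining variables $\psi$ and $\bar\psi$, and
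$i(a)$ is the vertex containing $a$. The average is over real unit vectors
$w_1,\ldots,w_n$, with respect to a probability measure.

Each determinant has modulus at most one. Indeed, up to sign it is a
time-ordered thermal expectation, for the matrix $k_{\mc A}\otimes1$, of
creation and annihilation operators of norm one. H\"older's inequality for
Schatten norms then gives the bound, as in~\cite{BP}.

There are $n^{n-2}$ trees. Since each vertex has at most four variables, there
are at most $C^n$ ways to choose the contractions on a given tree, the external
variables, and one external variable at $x$. Distribute the weight
$e^{c'\diam F}$ over the vertices, the tree lines and the kernels in $\chi'$,
decreasing $c'$ if necessary. Sum over positions and times, from the leaves
towards $x$. Each vertex contributes $C\lambda$, and the last time sum
contributes $\beta$. Including the factor $1/n!$, the $n$-th term of
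$\log\av{e^{-\mc V(\psi+\chi')}}$ contributes at most $\beta(C\lambda)^n$
to~\eqref{eqn:L}. Its constant term is bounded in the same way, with an extra
factor $\abs\Lambda$. The series converges for small $\lambda$, and the claim
follows.

For a Grassmann polynomial $B$, put $[B]=\sum_F2^{\deg F}\abs{B_F}$. This norm
is submultiplicative. Let $L_{\mathrm{mix}}$ be the sum of the terms of $L$
that contain both inner and outer variables. These have diameter at least
$R/4$, so~\eqref{eqn:L} gives
\begin{equation}\label{eqn:Lmix}
  [L_{\mathrm{mix}}]\le C\beta\abs{X_{R/4}}e^{-c'R/4}\le\beta\epsilon,
  \qquad\epsilon:=C\abs Xe^{-cR}.
\end{equation}

\medskip
\noindent\emph{Step 3: Exchange of two copies.}
Let $Z(W,Y)=\Tr\,e^{-\beta(H+W+Y)}$. We first show that for every monomial $F$
in $\chi$,
\begin{equation}\label{eqn:holder}
  \big|Z_{\mc A}\,(\Phi^{\mathrm{in}}_W\otimes\Phi^{\mathrm{out}}_Y)[FI]\big|
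  \le(1+o(1))\,2^{\deg F}Z(W,Y).
\end{equation}
Here $\tau\to0$ with $\beta$ and the operators fixed, uniformly in $F$.

The left side is the modulus of the trace in~\eqref{eqn:factor} with at most
$\deg F$ factors $T$ modified. In a modified factor, $\no{e^{-\tau H_2}}$ is
multiplied by creation operators on the left and annihilation operators on the
right. Such a factor equals $OT$, with $\norm O\le1+O(\tau)\le2$. Moreover
$T=e^{-\tau(H+W+Y)}(1+O(\tau^2))$. H\"older's inequality with Schatten exponent
$\beta/\tau$ proves~\eqref{eqn:holder}.

Now take two copies $(\sigma_1,\vartheta_1)$ and $(\sigma_2,\vartheta_2)$ of
the variables. Let $\Phi$ be $Z_{\mc A}^2$ times the product functional
\[
  \Phi^{\mathrm{in}}_W(\sigma_1)\otimes\Phi^{\mathrm{out}}_Y(\vartheta_1)
  \otimes\Phi^{\mathrm{in}}_0(\sigma_2)\otimes\Phi^{\mathrm{out}}_0(\vartheta_2).
\]
The order of the factors is immaterial, because they vanish on odd monomials.
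By~\eqref{eqn:factor},
\[
  Z(W,0)\,Z(0,Y)=\lim_{\tau\to0}
  \Phi\big[I(\sigma_1,\vartheta_2)\,I(\sigma_2,\vartheta_1)\big].
\]
The argument of $\Phi$ equals
$e^B\,I(\sigma_1,\vartheta_1)\,I(\sigma_2,\vartheta_2)$, where
\[
  B=L(\sigma_1,\vartheta_2)+L(\sigma_2,\vartheta_1)
  -L(\sigma_1,\vartheta_1)-L(\sigma_2,\vartheta_2).
\]
Only the mixed terms survive in $B$. Hence $[e^B]\le e^{4\beta\epsilon}$
by~\eqref{eqn:Lmix}. Expanding $e^B$ in monomials and
applying~\eqref{eqn:holder} to each copy, we obtain
\[
  Z(W,0)\,Z(0,Y)\le e^{4\beta\epsilon}\,Z(W,Y)\,Z(0,0).
\]
Interchanging the roles of $Y$ and $0$ in the outer region gives the same
inequality with the two products exchanged. Take logarithms, divide by $\beta$,
and let $\beta\to\infty$. This proves~\eqref{eqn:add}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}

Suppose first that $1_{X_R}P_b=0$. For an orthonormal basis $\{u\}$ of
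$\Ran P_b$, put $Y_\mu=\mu\sum_uc(u)c^*(u)$ with $\mu>0$. This is a nonnegative
even operator on $\Lambda\setminus X_R$, and its kernel is $\mc F_b$. Hence
$E(W+Y_\mu)\to E^{\PET}(W)$ and $E(Y_\mu)\to E^{\PET}(0)$ as $\mu\to\infty$.
The bound~\eqref{eqn:add} is independent of $\mu$, so~\eqref{eqn:conv} follows.

In general, let $\eta=\norm{1_{X_R}P_b}_\tr$. If $\eta\ge1$, it suffices to
note that the left side of~\eqref{eqn:conv} is at most $2\norm W$. If $\eta<1$,
use Lemma~\ref{lem:rot}(a) to rotate the bath out of $X_R$. By
Lemma~\ref{lem:rot}(b) and $\norm{\dG(A)}\le\norm A_\tr$, this changes
$E^{\PET}(W)$ and $E^{\PET}(0)$ by at most $C(1+\norm W)\eta$. The first case
now applies. \hfill$\square$

\begin{rem}
If $1_{X_R}P_b=0$, we may add to $Y_\mu$ any self-adjoint even operator on
$\Lambda\setminus X_R$. The estimate therefore allows an arbitrary approximate
description of the environment, provided that it is confined to
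$\Lambda\setminus X_R$ and is the same before and after the reaction.
\end{rem}

\subsection{Observables and electron number}

Adjust $\lambda_0,c,C$ so that both theorems also apply to $h+s$ for
$\abs s\le\Delta/2$. Let $\delta(w)$ be the right side of~\eqref{eqn:conv} with
$w$ in place of $\norm W$, and let $\hat N=\dG(1)$ be the electron number.

\begin{prop}
Assume the hypotheses of Theorem~\ref{thm:conv}.
\begin{enumerate}
\item[(i)] Suppose that $H+W$ has a unique ground state with gap $g$. Let $O$
be a self-adjoint even operator on $X$ with $\norm O\le1$. Its expectations in
the exact ground state and in any PET ground state differ by at most
$3\sqrt{\delta(\norm W+g)/g}$.
\item[(ii)] Let $P_b\le P_0$, and let $W$ commute with $\hat N$. Suppose that
some $n$-electron state is a ground state of $H+W+s\hat N$ for all
$\abs s\le s_0$, where $2\delta(\norm W)<s_0\le\Delta/2$. Then every PET ground
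state has $n$ electrons.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), write $\delta=\delta(\norm W+g)$. We may assume $\delta\le g$. Let $o$
and $o'$ be the exact and PET expectations. If a unit vector has a component of
norm $y$ orthogonal to the exact ground state, its expectation of $O$ is within
$2y$ of $o$. Minimizing $gy^2-2\abs sy$ gives
\[
  E(W+sO)\ge E(W)+so-s^2/g .
\]
Also $E^{\PET}(W+sO)\le E^{\PET}(W)+so'$. For $\abs s\le g$,
Theorem~\ref{thm:conv} then gives $s(o-o')\le2\delta+s^2/g$. Choose
$s=\pm\sqrt{\delta g}$.

For (ii), the PET ground space is spanned by eigenvectors of $\hat N$. Let $n'$
be the electron number of one of them. By Theorem~\ref{thm:gap}, adding
$s\hat N$ changes both $E(0)$ and $E^{\PET}(0)$ by $sN_e$. It changes $E(W)$ by
$sn$, and the change in $E^{\PET}(W)$ is bounded above by $sn'$.
Theorem~\ref{thm:conv} gives $s(n-n')\le2\delta(\norm W)$ for $s=\pm s_0$.
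Hence $\abs{n-n'}<1$.
\end{proof}

Under the assumptions of (ii), the estimate~\eqref{eqn:conv} thus applies to
the usual calculation with a fixed number of electrons.

\section{Conclusion}\label{sec:conclusion}

For a gapped reference and a weak short-range interaction, freezing any set of
occupied orbitals leaves a gapped many-body problem with a convergent
perturbation series. This requires no locality of the bath or of the one-body
matrix. If the Hamiltonian also decays exponentially, the neglected correlation
energy cancels in reaction energies. The remaining error is exponentially small
in the distance to the support of the bath, for a reaction center of any
strength.

Several questions remain. First, the unscreened Coulomb interaction does not
satisfy our assumptions uniformly in the volume, and exponential convergence
should not be expected for it in general~\cite{PK}. Second, we have treated the
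exact solution of the embedded problem and its perturbation series, but not
truncated coupled cluster equations. Third, many implementations recompute the
bath at each geometry and add a density functional correction, whereas our bath
is fixed. Finally, we have not evaluated $c_0$ and $\lambda_0$, and we make no
claim that they reach the interaction strengths of real materials.

\end{document}
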